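\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{df}[thm]{Definition}
\newcommand{\fin}{\hspace*{\fill}\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\ot}{\otimes}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Second-Order Asymptotics of High-Accuracy LOCC Cloning of Multipartite Pure States Based on Variances of Entanglement Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many copies of a pure state $\omega$ can be added to $n$ copies of a known pure state $\psi$, with fidelity $\tau$, by local operations and classical communication (LOCC). The case $\omega=\psi$ is LOCC cloning. For two parties, Kumagai and Hayashi solved the cloning problem to order $\sqrt n$ in terms of a Rayleigh distribution. For more parties, even the entanglement measures that govern first-order rates are not known explicitly. We prove that each such measure $E$ is differentiable, with a dimension-free remainder, and that its gradient defines an additive variance $V_E$. Let $\kappa$ be the infimum of $V_E(\psi)/E(\omega)^2$. For any number of parties and any finite-dimensional $\psi$ and $\omega$ that are entangled across every cut, we show that $\sqrt{8\kappa n\ln\tau^{-1}}-o(\sqrt n)$ copies can be added. Among protocols with at most $e^{\sqrt n}$ rounds, this coefficient of $\sqrt n$ is optimal up to an additive term that is $o(\sqrt{1-\tau})$ as $\tau\to1$. If a weighted sum of local entropies attains the infimum, it is optimal for every $\tau$ and any number of rounds. As an application, a $W$-type state admits order $\sqrt n$ additional copies if one of its weights exceeds $1/2$, and only boundedly many otherwise.
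\end{abstract}

\begin{IEEEkeywords}
Multipartite entanglement, LOCC cloning, Second-order asymptotics, Entanglement measure, Rayleigh distribution.
\end{IEEEkeywords}

\section{Introduction}

Conversion of many copies of a bipartite pure state is described by two numbers. The entropy $S_\psi$ gives the first-order rate \cite{BBPS96}, and the variance $V_\psi$ of the logarithm of the squared Schmidt coefficients gives the second-order rate \cite{KH17}. In particular, Kumagai and Hayashi \cite{KH17} showed that LOCC with fidelity $\tau$ can add
\begin{equation}
\frac{\sqrt{8V_\psi\ln\tau^{-1}}}{S_\psi}\sqrt n+o(\sqrt n) \label{KH}
\end{equation}
copies to $\psi^{\ot n}$, and no more. Their theory has been extended to recovery, thermodynamics and quantum dichotomies \cite{IKH15,CTK18,LCRTK24}. These results rest on majorization or its relative version, which does not characterize LOCC among three or more parties. This paper develops a second-order theory for such systems. We describe its three contributions in turn.

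\subsection{Contribution to the Theory of Entanglement Measures}

For three or more parties, entropies of reduced states do not determine conversion rates \cite{BPRST00,LPSW05}. Vrana \cite{Vra22} proved that the rates are determined by the family of all additive, asymptotically continuous measures that are monotone on average. No explicit description of this family is known. A general member comes with no probability distribution, so it is not clear what its variance should be.

We show that every member $E$ is differentiable and is close to a quadratic form, with an error independent of the dimension (Theorem \ref{thm.diff}). The squared length of its gradient is additive under tensor products and gives $V_\psi$ in the bipartite case. We call it the variance $V_E$.

\subsection{Contribution to Second-Order Asymptotics}

Let $\psi$ and $\omega$ be entangled across every cut. We consider the conversion of $\psi^{\ot n}$ to $\psi^{\ot n}\ot\omega^{\ot k}$. This is cloning of a known state \cite{HSS04,KH17} when $\omega=\psi$. In general it is a form of embezzlement \cite{vDH03} in which the catalyst is a given i.i.d.\ state. We put $\kappa=\inf_EV_E(\psi)/E(\omega)^2$. For protocols with at most $e^{\sqrt n}$ rounds, the largest $k$ satisfies
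\begin{equation}
\frac{k}{\sqrt n}=\sqrt{8\kappa\ln\tau^{-1}}+O\left((1-\tau)\sqrt{\ln\tfrac1{1-\tau}}\right)+o(1) \label{intro}
\end{equation}
when $n\to\infty$ with $\tau$ fixed and close to $1$ (Theorem \ref{thm.main}). The $O$-term is negligible compared with $\sqrt{\ln\tau^{-1}}$ as $\tau\to1$. Thus the Rayleigh form (\ref{KH}) governs high-accuracy cloning of every such state.

The first term of (\ref{intro}) is attainable for every $\tau$. We do not prove its exact optimality for general states at a fixed $\tau$. We prove this, without any restriction on rounds, when a weighted sum of local entropies attains $\kappa$.

\subsection{Contribution to LOCC Cloning}

For two parties, the coefficient in (\ref{KH}) vanishes only for maximally entangled states. The multipartite case is different. In the family of $W$-type states, we find a region with nonempty interior in which only boundedly many copies can be added, and order $\sqrt n$ copies can be added everywhere outside it (Theorem \ref{thm.W}). The standard three-qubit $W$ state lies in the first region, although it has positive variance across each cut.

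\subsection{Outline of This Paper}

Section \ref{sec.var} introduces the variance of a measure. Section \ref{sec.non} formulates the problem and states three non-asymptotic lemmas. Section \ref{sec.asy} proves the main theorem. Section \ref{sec.app} treats triangle networks and $W$-type states, and Section \ref{sec.con} concludes. Proofs of the lemmas and propositions of Sections \ref{sec.var}--\ref{sec.asy} are in the Appendix.

\section{Variance of an Entanglement Measure}\label{sec.var}

\subsection{Introduction of the Variance}

We fix the number $m\ge2$ of parties. Hilbert spaces are finite-dimensional and logarithms are natural. In one \emph{round}, one party applies an instrument with finitely many outcomes and announces the outcome. A \emph{protocol} consists of finitely many rounds, after which systems may be discarded. We write $S_i$ for the entropy of the $i$-th party, $h$ for the binary entropy, and $\GHZ=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$. Constants in $O(\cdot)$ may depend on $m$ and on the states held fixed, but never on the measure $E$.

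\begin{df}
Let $\cE$ be the convex set of functions $E$ on $m$-partite pure states such that
\begin{enumerate}
\item $E(\GHZ)=\ln2$ and $E(x\ot y)=E(x)+E(y)$;
\item $E$ does not increase on average under local instruments;
\item $|E(x)-E(y)|\le f(\|x-y\|)(1+\ln\dim\cH)$ for unit vectors $x,y\in\cH$, where $f(t)\to0$ as $t\to0$.
\end{enumerate}
We extend $E$ to all vectors by $E(x)=\|x\|^2E(x/\|x\|)$ and $E(0)=0$.
\end{df}

Each $S_i$ belongs to $\cE$. We use two known facts.

\emph{Fact 1} (Vrana \cite{Vra22}). Let $R(x\to y)$ be the supremum of the rates at which protocols convert $x^{\ot N}\ot\GHZ^{\ot o(N)}$ to copies of $y$ with fidelity tending to $1$. Then
\begin{equation}
R(x\to y)=\inf\{E(x)/E(y)\mid E\in\cE,\ E(y)>0\}. \label{vrana}
\end{equation}

\emph{Fact 2} \cite{PR92,GG17}. Call $\psi$ \emph{genuinely entangled} if it is entangled across every cut. For such $\psi$ and any two parties, local measurements of the other parties leave these two in an entangled pure state with positive probability.

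A local filter turns that state into an EPR pair with positive probability. Hence $O(N)$ copies of $\psi$ give $N$ GHZ states in $O(1)$ rounds with probability tending to $1$, and $\inf_{E\in\cE}E(\psi)>0$. Conversely, any state in $\cH$ can be distributed by teleportation with $O(1+\ln\dim\cH)$ GHZ states. Hence $0\le E\le O(1+\ln\dim\cH)$ on the unit vectors of $\cH$.

For nonnegative numbers $q_a$ with sum $q$, let $\sH(\{q_a\})=\sum_aq_a\ln(q/q_a)$. We note that
\begin{equation}
\sH(a,b)\le b\ln\frac{e(a+b)}b\le4b^{3/4}(a+b)^{1/4}. \label{Hbound}
\end{equation}
We prepare two lemmas, which are proved in Appendix \ref{app.loss}.

\begin{lem}\label{lem.loss}
Let $A_a$ be operators of the $i$-th party with $\sum_aA_a^\dagger A_a=1$. For every $E\in\cE$ and every vector $x$,
\[
0\le E(x)-\sum_aE(A_ax)\le S_i(x)-\sum_aS_i(A_ax)\le\sH(\{\|A_ax\|^2\}).
\]
\end{lem}

\begin{lem}\label{lem.ens}
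If $\sum_a|x_a\rangle\langle x_a|=\sum_b|y_b\rangle\langle y_b|$ and $E\in\cE$, then
\[
\Big|\sum_aE(x_a)-\sum_bE(y_b)\Big|\le\sH(\{\|x_a\|^2\}).
\]
\end{lem}

\begin{thm}\label{thm.diff}
For every $E\in\cE$ and every $x\in\cH$, there is a unique vector $\Omega_E(x)\in\cH$ such that, for all $v\in\cH$,
\begin{equation}
\big|E(x+v)-E(x)-E(v)-2\re\langle\Omega_E(x),v\rangle\big|\le10\|v\|^{3/2}(\|x\|+\|v\|)^{1/2}. \label{diff}
\end{equation}
\end{thm}

\noindent{\bf Proof:}
The pairs $\{u,w\}$ and $\{(u\pm w)/\sqrt2\}$ satisfy the hypothesis of Lemma \ref{lem.ens}. Thus
\begin{equation}
|E(u+w)+E(u-w)-2E(u)-2E(w)|\le2\sH(\|u\|^2,\|w\|^2). \label{par}
\end{equation}
Put $f(v)=E(x+v)-E(x)-E(v)$. Taking $u=x+v/2$ and $w=v/2$ and using (\ref{Hbound}), we obtain
\[
|f(v)-2f(v/2)|\le2\sqrt2\,\|v\|^{3/2}(\|x\|+\|v\|)^{1/2}.
\]
Hence $D(v)=\lim_j2^jf(2^{-j}v)$ exists. Since $2\sqrt2/(1-2^{-1/2})<10$, the difference $|f(v)-D(v)|$ is at most the right hand side of (\ref{diff}).

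Next take $u=x+2^{-j-1}(v+v')$ and $w=2^{-j-1}(v-v')$ in (\ref{par}), multiply by $2^j$ and let $j\to\infty$. This gives $D(v)+D(v')=2D((v+v')/2)=D(v+v')$. So $D$ is additive and bounded on the unit ball, and therefore real linear. This gives $\Omega_E(x)$. It is unique because $2\Omega_E(x)$ is the gradient of $E$ at $x$.\fin

Homogeneity and phase invariance give $\Omega_E(cx)=c\,\Omega_E(x)$ for complex $c$, and $\langle\Omega_E(x),x\rangle=E(x)$. Every local unitary that fixes $x$ also fixes $\Omega_E(x)$. So $\Omega_E(x)$ lies in the tensor product of the local supports of $x$ and does not depend on the ambient space.

\begin{df}
For a unit vector $\psi$, let $g_E(\psi)=\Omega_E(\psi)-E(\psi)\psi$, which is orthogonal to $\psi$. The \emph{variance} of $E$ at $\psi$ is $V_E(\psi)=\|g_E(\psi)\|^2$.
\end{df}

By (\ref{diff}), $V_E(\psi)$ is bounded uniformly in $E$. For a probability vector $\theta$, let $S_\theta=\sum_i\theta_iS_i$. If $\rho_i$ are the marginals of $\psi$, differentiation gives
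\begin{equation}
\Omega_{S_\theta}(\psi)=H_\theta\psi,\qquad H_\theta=-\sum_i\theta_i\ln\rho_i. \label{Htheta}
\end{equation}
Thus $V_{S_\theta}(\psi)$ is the variance of the observable $H_\theta$, and it equals $V_\psi$ when $m=2$.

\subsection{Properties of the Variance}

The next proposition is proved in Appendix \ref{app.prop}.

\begin{prp}\label{prp.prop}
There is an absolute constant $c$ such that every $E\in\cE$ has the following properties.
\begin{enumerate}
\item[(a)] $|E(x+z)-E(x-z)-4\re\langle\Omega_E(x),z\rangle|\le c(\|x\|^2+\|z\|^2)$.
\item[(b)] $\|\Omega_E(\Pi x)-\Pi\,\Omega_E(x)\|\le c\|x\|$ for every projection $\Pi$ of one party.
\item[(c)] $g_E(x\ot y)=g_E(x)\ot y+x\ot g_E(y)$ for unit vectors. In particular, $V_E(x\ot y)=V_E(x)+V_E(y)$.
\end{enumerate}
\end{prp}

\begin{rem}
For the bipartite entropy, (\ref{par}) is close to the superposition bounds of Linden, Popescu and Smolin \cite{LPS06}, and $\Omega_E$ is a noncommutative form of the Kalton--Peck map \cite{KP79}. The dyadic passage from second differences to a derivative is classical \cite{Zyg45}.
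\end{rem}

\section{LOCC Cloning: Non-Asymptotic Setting}\label{sec.non}

For genuinely entangled states $\psi,\omega$ and $0<\tau<1$, we define
\[
K_n(\psi,\omega|\tau)=\max\{k\ge0\mid F(\Gamma(\psi^{\ot n}),\psi^{\ot n}\ot\omega^{\ot k})\ge\tau\ \text{for some protocol }\Gamma\},
\]
where $F(\rho,y)=\sqrt{\langle y,\rho y\rangle}$. We write $K_n^{(r)}$ when $\Gamma$ has at most $r$ rounds. The cloning number of \cite{KH17} is $n+K_n(\psi,\psi|\tau)$.

\subsection{Averaging of Nearby States}

A permutation of copies is a local unitary. Suppose that the parties share a GHZ state of rank $M$ and apply permutations $\pi_1,\dots,\pi_M$ to a state $X$, controlled on their shares. All parties but the $i$-th then measure their shares in the Fourier basis, and the $i$-th party corrects the phases. This produces
\begin{equation}
M^{-1/2}\sum_{j=1}^M|j\rangle_i\ot\pi_jX \label{perm}
\end{equation}
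in $O(1)$ rounds. Controlled permutations were used to save communication by Harrow and Leung \cite{HL11}. We combine them with the purification procedure of Cirac, Ekert and Macchiavello \cite{CEM99}.

\begin{lem}\label{lem.mix}
Let $\phi,\chi$ be orthonormal vectors in a fixed $m$-partite space, and let $\phi_t=\cos t\,\phi+\sin t\,\chi$. Let $0<t\le1/4$ and $0<\eta<1/2$, and assume that $w=\lceil12lt^2+3\ln\eta^{-1}\rceil\le l$. Then a protocol with $O(1)$ rounds and $O(w\ln(2el/w))$ GHZ states converts $\phi_t^{\ot l}\ot\phi_{-t}^{\ot l}$ to $\phi^{\ot2l}$ within trace distance $O(t+\sqrt\eta)$.
\end{lem}

The proof is in Appendix \ref{app.mix}. Each copy is moved by the angle $t$ in a direction that may be nonlocal, but the cost per copy is only of order $t^2\ln t^{-1}$ for large $l$.

\subsection{Converse Inequalities}

Monotonicity of $E$ alone is too weak at the second order, because an error of probability $\epsilon$ can change $E$ by order $\epsilon n$. The next lemma replaces $n$ by the width of the local spectra. Let $\|x\|_{(i)}$ be the largest Schmidt coefficient of $x$ between the $i$-th party and the others.

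\begin{lem}\label{lem.back}
Consider a protocol with at most $T$ rounds, each with at most two outcomes and one Kraus operator per outcome. Suppose that nothing is discarded and that the space of the $i$-th party always has dimension at most $D_i$. Let $A_\lambda$ be the total Kraus operators, let $x$ be a unit vector, and put $x_\lambda=A_\lambda x$. Let $e_\lambda$ be vectors in the output spaces with
\[
\epsilon:=\sum_\lambda\|e_\lambda\|^2\le1,\qquad\sum_\lambda\|e_\lambda\|_{(i)}^2\le B_i\quad(i=1,\dots,m).
\]
Then, for $e_0=\sum_\lambda A_\lambda^\dagger e_\lambda$ and every $E\in\cE$,
\[
\sum_\lambda\re\langle\Omega_E(x_\lambda-e_\lambda),x_\lambda\rangle\le\re\langle\Omega_E(x),x-e_0\rangle+\frac\epsilon4\sum_i\ln(D_iB_i)+c_m(1+\epsilon\ln T),
\]
where $c_m$ depends only on $m$.
\end{lem}

For local entropies there is an inequality with no dependence on rounds. For a unit vector $x$ with marginals $\rho_i$ and for $z\in\mathbb C^m$, let $x(z)=(\bigotimes_i\rho_i^{z_i/2})x$, with powers taken on the supports. Note that $(x\ot y)(z)=x(z)\ot y(z)$.

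\begin{lem}\label{lem.int}
Let $A_\lambda$ be product Kraus operators of a protocol, and let $x,y$ be unit vectors. For every probability vector $\theta$ and $0\le s\le1$,
\[
\sum_\lambda|\langle y(-s\theta),A_\lambda x(s\theta)\rangle|^2\le1.
\]
\end{lem}

Both lemmas are proved in Appendix \ref{app.conv}. R\'enyi-type monotones built from weighted local entropies, which are related to Lemma \ref{lem.int}, were constructed in \cite{CVZ23,Vra23}.

\section{LOCC Cloning: Asymptotic Setting}\label{sec.asy}

\subsection{Asymptotic Expansion Formula}

We introduce the two constants
\begin{equation}
\kappa(\psi,\omega)=\inf_{E\in\cE}\frac{V_E(\psi)}{E(\omega)^2}\ \le\ \kappa_{\rm loc}(\psi,\omega)=\min_\theta\frac{V_{S_\theta}(\psi)}{S_\theta(\omega)^2}.
\end{equation}

\begin{thm}\label{thm.main}
Let $\psi$ and $\omega$ be genuinely entangled $m$-partite pure states.
\begin{enumerate}
\item[(i)] If $r_n\ge(\ln n)^2$, then for every $0<\tau<1$,
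\begin{equation}
\liminf_{n\to\infty}\frac{K_n^{(r_n)}(\psi,\omega|\tau)}{\sqrt n}\ge\sqrt{8\kappa\ln\tau^{-1}}. \label{direct}
\end{equation}
\item[(ii)] There are $C$ and $\tau_0<1$, depending only on $\psi$ and $\omega$, such that if $r_n\le e^{\sqrt n}$ and $\tau_0\le\tau<1$, then
\begin{equation}
\limsup_{n\to\infty}\frac{K_n^{(r_n)}(\psi,\omega|\tau)}{\sqrt n}\le\sqrt{8\kappa\ln\tau^{-1}}+C(1-\tau)\sqrt{\ln\tfrac1{1-\tau}}. \label{converse}
\end{equation}
\item[(iii)] With no restriction on rounds, for every $0<\tau<1$,
\begin{equation}
\limsup_{n\to\infty}\frac{K_n(\psi,\omega|\tau)}{\sqrt n}\le\sqrt{8\kappa_{\rm loc}\ln\tau^{-1}}. \label{local}
\end{equation}
In particular, $K_n(\psi,\omega|\tau)=\sqrt{8\kappa n\ln\tau^{-1}}+o(\sqrt n)$ whenever $\kappa=\kappa_{\rm loc}$.
\end{enumerate}
\end{thm}

For $m=2$, the entropy is the only element of $\cE$, and (iii) recovers (\ref{KH}).

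\subsection{Direct Part}

\noindent{\it Sketch of proof of (\ref{direct}):}\quad
We find one direction in which all measures decrease at once. We move about $\sqrt n/t$ copies by a small fixed angle $t$ in this direction, which releases order $\sqrt n$ copies of $\omega$. Lemma \ref{lem.mix} then spreads the deformation over all $n$ copies.

\noindent{\it Detailed proof of (\ref{direct}):}\quad
We may assume $\kappa>0$. The set $\{g_E(\psi)/E(\omega)\mid E\in\cE\}$ is convex, because $g_E$ is linear in $E$. The point $g^*$ of least norm in its closure satisfies $\|g^*\|^2=\kappa$ and $\re\langle g_E(\psi),g^*\rangle\ge\kappa E(\omega)$ for all $E$. Put $\psi_t=\cos t\,\psi-\sin t\,g^*/\sqrt\kappa$. By (\ref{diff}) and $\inf_EE(\omega)>0$, there is $C_1$ such that, for small $t>0$,
\begin{equation}
E(\psi_t)+(2\sqrt\kappa\,t-C_1t^{3/2})E(\omega)\le E(\psi)\qquad\text{for all }E\in\cE. \label{slope}
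\end{equation}
We use the following bounded-round form of Fact 1, which is proved in Appendix \ref{app.round}.

\begin{lem}\label{lem.round}
Suppose that $E(x)\ge E(y)$ for all $E\in\cE$. For every $\eta>0$, there is $r$ such that protocols with $r$ rounds convert $x^{\ot N}\ot\GHZ^{\ot\lceil\eta N\rceil}$ to $y^{\ot N}$ with fidelity tending to $1$.
\end{lem}

Fix $0<a<\sqrt{2\ln\tau^{-1}}$ and a small $\delta>0$. Choose the integer $s$ with $\delta\le a2^s/\sqrt n<2\delta$. Let $t$ be the largest multiple of $\delta^2$ not exceeding $a2^s/\sqrt n$. As $n$ varies, $t$ takes finitely many values. Put $l_0=\lceil\delta^{-2}\rceil$, and let $l$ be the largest multiple of $l_0$ with $2^sl\le n-\lceil\sqrt{\delta n}\rceil$. Then $tl=(1+O(\delta))a\sqrt n$ for large $n$. The protocol has four steps.

\emph{Step 1.} The parties distill order $\sqrt{\delta n}$ GHZ states from $\lceil\sqrt{\delta n}\rceil$ copies of $\psi$. For small $\delta$, this covers the costs of Steps 2 and 3.

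\emph{Step 2.} Put $k_0=\lfloor(2\sqrt\kappa\,t-C_1t^{3/2})l_0\rfloor$. By (\ref{slope}), Lemma \ref{lem.round} applies to $x=\psi^{\ot l_0}$ and $y=\psi_t^{\ot l_0}\ot\omega^{\ot k_0}$. Using $O(\delta\sqrt n)$ GHZ states, the parties convert $\psi^{\ot l}$ to $\psi_t^{\ot l}$ and $(2a\sqrt\kappa-O(\sqrt\delta))\sqrt n$ copies of $\omega$, with error $o(1)$.

\emph{Step 3.} For $j=0,\dots,s-1$, they apply Lemma \ref{lem.mix} with $\eta=1/n$ to perform
\[
\psi_{2^{-j}t}^{\ot2^jl}\ot\psi^{\ot2^jl}\ \longrightarrow\ \psi_{2^{-j-1}t}^{\ot2^{j+1}l}.
\]
The errors add up to $O(\delta)+o(1)$. The number of GHZ states used is
\[
\sum_{j<s}O\big(2^{-j}lt^2\ln(2^j/t)+(\ln n)^2\big)=O\big(\delta\ln(1/\delta)\sqrt n+(\ln n)^3\big).
\]

\emph{Step 4.} They distill GHZ states from $O(\sqrt{\delta n})$ of the new copies of $\omega$, and restore by teleportation the copies of $\psi$ spent in Step 1.

For fixed $\delta$ the protocol has $O(\ln n)$ rounds. Since $2^{-s}t\le a/\sqrt n$, its ideal output has fidelity at least $\cos^n(a/\sqrt n)\to e^{-a^2/2}>\tau$ with the target. So the actual fidelity exceeds $\tau$ for small $\delta$ and large $n$. The number of added copies is $(2a\sqrt\kappa-O(\sqrt\delta))\sqrt n$. Letting $\delta\to0$ and then $a\to\sqrt{2\ln\tau^{-1}}$ gives (\ref{direct}).\fin

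\begin{rem}
The constant $\kappa=\kappa(\psi,\psi)$ can be read from first-order rates. For unit vectors $\phi$ in the space of $\psi$, (\ref{vrana}) and (\ref{diff}) give
\[
R(\psi\to\phi)^{-1}=1+2\sup_{E}\frac{\re\langle g_E(\psi),\phi-\psi\rangle}{E(\psi)}+O(\|\phi-\psi\|^{3/2}).
\]
By the Schwarz inequality and (\ref{slope}), $\sup_{\|\phi-\psi\|\le t}R(\psi\to\phi)=1+2\sqrt\kappa\,t+O(t^{3/2})$.
\end{rem}

\subsection{Converse Part for General Measures}

\noindent{\it Sketch of proof of (\ref{converse}):}\quad
We restrict the local spectra of the input and the target to windows of logarithmic width $O(\sqrt n)$. We then let the parties stop the protocol on any component whose Schmidt coefficients have become too large. Such a component could hardly reach the target anyway. Lemma \ref{lem.back} applies to the modified protocol.

\noindent{\it Detailed proof of (\ref{converse}):}\quad
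Put $\epsilon=1-\tau^2\le1/2$, and take a protocol with at most $e^{\sqrt n}$ rounds that converts $\hat x=\psi^{\ot n}$ to $\hat y=\psi^{\ot n}\ot\omega^{\ot k}$ with fidelity at least $\tau$. It suffices to treat $k\le\sqrt n$. Indeed, surplus copies can be discarded, and the right hand side of (\ref{converse}) is below $1$ when $\tau_0$ is close to $1$. Write $s_i=S_i(\psi)$.

\emph{Step 1: Truncation.} Let $\Delta=C_2\sqrt{n\ln\epsilon^{-1}}$. Apply to $\hat x$, for each $i$, the spectral projection of its $i$-th marginal for the interval $[e^{-ns_i-\Delta},e^{-ns_i+\Delta}]$, and call the normalized result $x$. Define $y$ from $\hat y$ with the same intervals. By Hoeffding's inequality, the removed vectors have norm at most $\epsilon$ if $C_2$ is large. The $i$-th local ranks of $x$ and $y$ are at most $e^{ns_i+\Delta}$, and
\begin{equation}
\|x\|_{(i)}^2,\ \|y\|_{(i)}^2\le2e^{-ns_i+\Delta}. \label{flat}
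\end{equation}
Let $\Pi$ be the product of the projections applied to $\hat x$. Proposition \ref{prp.prop} shows that $\Omega_E(\Pi\hat x)$ is within $O(1)$ of $nE(\psi)\Pi\hat x+\Pi g_E(\hat x)$, and that $\|g_E(\hat x)\|^2=nV_E(\psi)$. We argue in the same way for $\hat y$. Since $g_E(\hat x)\perp\hat x$ and $g_E(\hat y)\perp\hat y$, we obtain
\begin{align}
E(y)-E(x)&=kE(\omega)+O(\epsilon\sqrt n+1), \label{endE}\\
\|g_E(x)\|,\ \|g_E(y)\|&\le\sqrt{nV_E(\psi)}+O(\epsilon\sqrt n+n^{1/4}). \label{endg}
\end{align}
The function $\sqrt{1-F^2}$ is a metric that contracts under channels. So the protocol converts $x$ to $y$ with $1-F^2\le(\sqrt\epsilon+2\epsilon)^2$.

\emph{Step 2: Binary rounds.} Refine the instruments so that each outcome has one Kraus operator, and replace discarding by measurement. At each node of the protocol tree, restrict the local spaces to the images of the local supports of $x$. Their dimensions are at most $e^{ns_i+\Delta}$.

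Consider an instrument $\{A_a\}$ on a space of dimension $d$, and replace it by $\{\sqrt{c_a}A_a\}$ with $c_a\ge0$ and $\sum_ac_aA_a^\dagger A_a=1$. The squared fidelity is affine in $(c_a)$, so it is maximized at an extreme point, which has at most $d^2$ nonzero entries. Thus we may assume that every instrument has $e^{O(n)}$ outcomes. Measuring the outcome one bit at a time, we get a binary tree of depth $T=O(ne^{\sqrt n})$.

\emph{Step 3: Stopping.} Put $R_i=e^{ns_i-\Delta}/(mTn)^2$. After each of the $T$ rounds, let $q$ be the squared norm of the current unnormalized vector of the modified protocol. For $i=1,\dots,m$ in turn, the $i$-th party measures the projection onto those Schmidt vectors of the current vector whose squared coefficients exceed $q/R_i$. On this outcome the protocol stops.

A stopped vector has Schmidt rank at most $R_i$ across the $i$-th cut, and so does every vector $w$ that the original protocol would produce from it. By (\ref{flat}),
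\[
|\langle y,w\rangle|^2\le R_i\|y\|_{(i)}^2\|w\|^2\le2\|w\|^2/(mTn)^2.
\]
There are $mT$ layers of new measurements, and the vectors stopped in one layer have total squared norm at most $1$. By the triangle inequality, the fidelity drops by at most $2/n$ when stopping is counted as failure.

Let $x_\lambda$ be the unnormalized outputs. Put $z_\lambda=\langle y,x_\lambda\rangle y$ at completed leaves, $z_\lambda=0$ at stopped leaves, and $e_\lambda=x_\lambda-z_\lambda$. Then
\begin{equation}
\epsilon':=\sum_\lambda\|e_\lambda\|^2\le(\sqrt\epsilon+2\epsilon)^2+4/n. \label{eps}
\end{equation}
Local contractions do not increase $\|\cdot\|_{(i)}$. So a vector that passes all $m$ measurements satisfies $\|\cdot\|_{(i)}^2\le q/R_i$ for every $i$, and $x$ satisfies the same bound with $q=1$. Each $x_\lambda$ arises by local contractions from the last such vector on its path, and each such vector serves at most $2m$ leaves. The numbers $q$ of one layer add up to at most $1$. Together with (\ref{flat}), this gives
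\[
\sum_\lambda\|e_\lambda\|_{(i)}^2\le B_i,\qquad B_i=O(T/R_i).
\]

\emph{Step 4: Conclusion.} At each completed leaf, append $m$ rounds with one outcome, in which each party embeds its space into the span of that space and its local support of $y$. Now Lemma \ref{lem.back} applies with $O(T)$ rounds and $D_i=2e^{ns_i+\Delta}$. Both $\ln T$ and $\ln(D_iB_i)$ are $O(\Delta)$.

At a completed leaf, $\Omega_E(z_\lambda)=\langle y,x_\lambda\rangle(E(y)y+g_E(y))$. Also $\langle x,e_0\rangle=\sum_\lambda\langle x_\lambda,e_\lambda\rangle=\epsilon'$ and $\|e_0\|^2\le\epsilon'$. The lemma and the Schwarz inequality therefore give
\[
(1-\epsilon')E(y)-\sqrt{\epsilon'}\,\|g_E(y)\|\le(1-\epsilon')E(x)+\sqrt{\epsilon'}\,\|g_E(x)\|+O(1+\epsilon'\Delta).
\]
Substituting (\ref{endE}), (\ref{endg}) and (\ref{eps}), we obtain
\[
kE(\omega)\le2\sqrt{\epsilon nV_E(\psi)}+O\big(\epsilon\sqrt{n\ln\epsilon^{-1}}\big)+o(\sqrt n)
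\]
uniformly in $E$. We divide by $E(\omega)$, which is bounded away from zero, and take the infimum over $E$. Since $\epsilon\le2\ln\tau^{-1}$, this proves (\ref{converse}).\fin

\subsection{Converse Part for Local Entropies}

\noindent{\it Proof of (\ref{local}):}\quad
Let $E=S_\theta$, $g=g_E(\psi)$ and $V=V_E(\psi)$. Fix $a,b>0$, and put $s=a/\sqrt n$ and $k=\lceil b\sqrt n\rceil$. Let $\phi_\pm$ be the normalization of $\psi\pm sg/2$. We work in the local supports of $\psi$, where the marginals of nearby states are invertible and all quantities below are smooth.

By (\ref{Htheta}), the normalization of $\phi_\pm(\pm s\theta)$ is $\psi+O(s^2)$. Moreover $E(\phi_\pm)=E(\psi)\pm sV+O(s^2)$, so that
\[
\ln\|\phi_\pm(\pm s\theta)\|^2=\mp sE(\phi_\pm)+\tfrac12s^2V+O(s^3)=\mp sE(\psi)-\tfrac12s^2V+O(s^3).
\]
Similarly, the normalization of $\omega(-s\theta)$ is $\omega+O(s)$, and $\ln\|\omega(-s\theta)\|^2=sE(\omega)+O(s^2)$.

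Apply Lemma \ref{lem.int} to $x=\phi_+^{\ot n}$ and $y=\phi_-^{\ot n}\ot\omega^{\ot k}$. The normalizations of $x(s\theta)$ and $y(-s\theta)$ are within $o(1)$ of $\psi^{\ot n}$ and $\psi^{\ot n}\ot\omega^{\ot k}$. Hence every protocol has
\[
F^2\le\exp(-abE(\omega)+a^2V)+o(1).
\]
If $b>\sqrt{8V\ln\tau^{-1}}/E(\omega)$, a suitable $a$ makes the exponential smaller than $\tau^2$. Minimizing over $\theta$ proves (\ref{local}).\fin

\section{Application to Multipartite States}\label{sec.app}

\subsection{Triangle Networks}

Let $m=3$ and $\psi=\alpha_1\ot\alpha_2\ot\alpha_3$, where $\alpha_i$ is an entangled state of the two parties other than $i$. Let $H_i$ and $V_i$ be its entropy and variance.

\begin{thm}
For every $0<\tau<1$, we have $K_n(\psi,\psi|\tau)=\sqrt{8\kappa n\ln\tau^{-1}}+o(\sqrt n)$ with
\[
\kappa=\min_d\frac{d_1^2V_1+d_2^2V_2+d_3^2V_3}{(d_1H_1+d_2H_2+d_3H_3)^2},
\]
where $d\neq0$ runs over nonnegative triples that satisfy the triangle inequalities.
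\end{thm}

\noindent{\bf Proof:}
Let $\{i,j,l\}=\{1,2,3\}$ and $E\in\cE$. By \cite{BBPS96} and (\ref{vrana}), $E$ is a multiple $d_i$ of the entropy on states of the parties $j$ and $l$. Entanglement swapping gives $d_i\le d_j+d_l$. By Proposition \ref{prp.prop}(c), $V_E(\psi)/E(\psi)^2$ is the displayed ratio. Conversely, every admissible $d$ arises, up to scale, from $S_\theta$ with $\theta_i\propto d_j+d_l-d_i$. So $\kappa=\kappa_{\rm loc}$, and Theorem \ref{thm.main} applies.\fin

\subsection{A Threshold for $W$-Type States}

Let $p_1\ge\dots\ge p_m>0$ be a probability vector, and let
\[
W_p=\sqrt{p_1}\,|10\cdots0\rangle+\sqrt{p_2}\,|01\cdots0\rangle+\dots+\sqrt{p_m}\,|0\cdots01\rangle.
\]

\begin{thm}\label{thm.W}
Let $0<\tau<1$. If $p_1\le1/2$, then $K_n(W_p,W_p|\tau)\le2\ln\tau^{-1}/h(p_m)$ for all $n$. If $p_1>1/2$, then $K_n(W_p,W_p|\tau)=\Theta(\sqrt n)$. More precisely, with $\ell=\ln\frac{p_1}{1-p_1}$ and $h_i=h(p_i)$, in the second case
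\begin{equation}
\frac{\ell^2}{(\sum_{i\ge2}h_i)^2/p_1+\sum_{i\ge2}h_i^2/p_i}\le\kappa\le\kappa_{\rm loc}\le\frac{p_1(1-p_1)\ell^2}{h_1^2}. \label{Wk}
\end{equation}
\end{thm}

\noindent{\bf Proof:}
On the $j$-th term of $W_p$, the operator $H_\theta$ takes the value
\[
-\sum_i\theta_i\ln(1-p_i)+\theta_j\ln\frac{1-p_j}{p_j}.
\]
If $p_1<1/2$, choose $\theta_j\propto1/\ln\frac{1-p_j}{p_j}$. If $p_1=1/2$, choose $\theta=(1,0,\dots,0)$. In both cases the value is independent of $j$, so $W_p(\pm\theta)=e^{\mp S_\theta(W_p)/2}W_p$. Lemma \ref{lem.int} with $s=1$ gives $F^2\le e^{-kS_\theta(W_p)}\le e^{-kh(p_m)}$. This is the first claim.

Now let $p_1>1/2$ and $E\in\cE$. Let $d_i\ln2$ be the value of $E$ on an EPR pair between the parties $1$ and $i$. The first party can prepare copies of $W_p$, compress the other shares and teleport them. Hence $E(W_p)\le\sum_{i\ge2}h_id_i$.

The $i$-th party can split its qubit isometrically into two qubits that carry the weights $p_i-t$ and $t$. We use state merging \cite{HOW07}: a subsystem $C$ of a pure i.i.d.\ state can be transferred by LOCC to the holder of $B$, with vanishing error, while the sender and the receiver gain entanglement at rate $S(B)-S(BC)$ if this number is positive. We transfer the qubit of weight $t$ to the first party. The result is equivalent, by local isometries, to $W_{p'}$, where $p'$ is obtained by moving the weight $t$ from $p_i$ to $p_1$. Thus
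\[
E(W_p)\ge E(W_{p'})+\big(h(p_1)-h(p_1+t)\big)d_i.
\]
By Theorem \ref{thm.diff}, we may differentiate at $t=0$ and add these inequalities with the coefficients $h_i$. For $u=(\sum_{i\ge2}h_i,-h_2,\dots,-h_m)$, this gives
\[
\ell E(W_p)\le\ell\sum_{i\ge2}h_id_i\le-\frac{d}{dt}E(W_{p+tu})\Big|_{t=0}\le\Big(V_E(W_p)\sum_j\frac{u_j^2}{p_j}\Big)^{1/2}.
\]
This is the lower bound in (\ref{Wk}). The upper bound is the value for $E=S_1$. The order $\sqrt n$ follows from Theorem \ref{thm.main}(i) and (iii).\fin

\section{Conclusion}\label{sec.con}

We have shown that every measure governing first-order conversion of multipartite pure states has an additive variance. For genuinely entangled states, the least relative variance $\kappa$ gives an attainable second-order cloning rate of Rayleigh form. This rate is optimal to leading order as $\tau\to1$ among protocols with at most $e^{\sqrt n}$ rounds. It is exactly optimal when $\kappa=\kappa_{\rm loc}$, as for triangle networks. We have also located the cloning threshold of $W$-type states.

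Three problems remain. First, we do not know whether the last term of (\ref{converse}) can be removed for all states. Second, the restriction on rounds enters through the factor $\ln T$ in the converse, and we do not know whether it is needed. Third, $\kappa$ is an infimum over a family that is not explicitly known, just as the rate (\ref{vrana}) is. Its exact value is open even for $W$-type states of three parties above the threshold.

\appendix

\subsection{Proof of Lemmas: Loss under Local Measurements}\label{app.loss}

\noindent{\bf Proof of Lemma \ref{lem.loss}:}
Let $\|x\|=1$ and $A_ax=\sqrt{p_a}\,x_a$ with unit vectors $x_a$, embedded in a common space. The first inequality is monotonicity. Let $\rho$ and $\rho_a$ be the states of the parties other than $i$ in $x$ and $x_a$. Then $\rho=\sum_ap_a\rho_a$, and the entropy loss is the Holevo information $I=S(\rho)-\sum_ap_aS(\rho_a)\le\sH(\{p_a\})$. It remains to show that $E(x)\le\sum_ap_aE(x_a)+I$.

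Fix $\eta>0$. The covering lemma \cite{AW02,Wil17} gives $M\le e^{N(I+\eta)}$ words $a(1),\dots,a(M)$ of length $N$, each containing every letter $a$ at most $N(p_a+\eta)$ times, such that
\[
\Big\|\frac1M\sum_j\rho_{a_1(j)}\ot\dots\ot\rho_{a_N(j)}-\rho^{\ot N}\Big\|_1\to0.
\]
Let $X$ consist of $\lceil N(p_a+\eta)\rceil$ copies of each $x_a$. Prepare (\ref{perm}), where $\pi_j$ arranges the first $N$ copies according to $a(j)$. Teleport the other $O(\eta N)$ copies to the $i$-th party. The state of the other parties is now within $o(1)$ of $\rho^{\ot N}$. By Uhlmann's theorem, the $i$-th party can locally complete the conversion to $x^{\ot N}$ with error $o(1)$. By (\ref{vrana}), $E(x)\le\sum_ap_aE(x_a)+I+O(\eta)$. Let $\eta\to0$.\fin

\noindent{\bf Proof of Lemma \ref{lem.ens}:}
We may assume that the common operator $\sigma$ has trace $1$. Let $w$ be a purification of $\sigma$ whose purifying register belongs to the first party. Each of the two ensembles is produced by a measurement of this register. The loss of $S_1$ is the Holevo information of the reduced ensemble, which is at most $S(\sigma)$ by data processing. By Lemma \ref{lem.loss}, both sums lie in $[E(w)-S(\sigma),E(w)]$. Finally, $S(\sigma)\le\sH(\{\|x_a\|^2\})$.\fin

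\subsection{Proof of Proposition: Properties of the Variance}\label{app.prop}

\noindent{\bf Proof of Proposition \ref{prp.prop}:}
All constants in this proof are absolute. Part (a) is the difference of (\ref{diff}) for $v=z$ and $v=-z$.

For (b), let $v=\Pi v$ and $\|v\|=\|x\|$. Lemma \ref{lem.loss} gives
\[
E(x\pm v)=E(\Pi x\pm v)+E((1-\Pi)x)+O(\|x\|^2).
\]
Subtracting and using (a), we get $\re\langle\Pi\Omega_E(x)-\Omega_E(\Pi x),v\rangle=O(\|x\|^2)$. Since $\Omega_E(\Pi x)$ lies in the range of $\Pi$, (b) follows.

For (c), let $a\perp x$ and $b\perp y$ be unit vectors. By additivity of $E$, the two sides have the same components along $a\ot y$ and $x\ot b$. It remains to show that $\gamma=\re\langle\Omega_E(x\ot y),a\ot b\rangle$ vanishes. Put $\Sigma=E(x)+E(a)+E(y)+E(b)$ and $w_\zeta=(x+\zeta a)\ot(y+\bar\zeta b)$, where $\zeta$ runs over the cube roots of unity. Additivity and Lemma \ref{lem.ens} give
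\[
\tfrac13\sum_\zeta E(w_\zeta)=\tfrac23\sum_\zeta\big(E(x+\zeta a)+E(y+\bar\zeta b)\big)=2\Sigma+O(1).
\]
On the other hand, the vectors $w_\zeta/\sqrt3$ have the same mixture as $x\ot y+a\ot b$, $a\ot y$ and $x\ot b$. So the same average equals $E(x\ot y+a\ot b)+\Sigma+O(1)$. Hence
\[
E(x\ot y+a\ot b)=E(x\ot y)+E(a\ot b)+O(1),
\]
and (\ref{diff}) shows that $|\gamma|$ is bounded by an absolute constant.

Apply this bound to $x^{\ot N}$, $y^{\ot N}$, $N^{-1/2}\sum_ja_j$ and $N^{-1/2}\sum_lb_l$. Here $a_j$ is $x^{\ot N}$ with its $j$-th factor replaced by $a$, and $b_l$ is defined likewise. By additivity, each of the $N^2$ directions $a_j\ot b_l$ contributes $\gamma/N$. So $N|\gamma|$ is bounded, and $\gamma=0$.\fin

\subsection{Proof of Lemma: Averaging of Nearby States}\label{app.mix}

\noindent{\bf Proof of Lemma \ref{lem.mix}:}
Regard the span of $\phi$ and $\chi$ as a spin $1/2$ with $\phi$ pointing up, and let $X=\phi_t^{\ot l}\ot\phi_{-t}^{\ot l}$. The number of factors $\chi$ in $X$ is binomial with mean at most $2lt^2\le w/6$. It therefore exceeds $w$ with probability at most $2^{-w}\le\eta^2$. So $X$ is within $\eta$ of a permutation-invariant subspace of dimension $D\le(2el/w)^w$.

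Let $\sigma$ be the average of $|X\rangle\langle X|$ over all permutations. Choose $M=\lceil D/\eta^2\rceil$ independent uniform permutations. On the above subspace, the expected Hilbert--Schmidt distance between their average and the full average is at most $M^{-1/2}$. The expected distance in trace norm is then at most $\sqrt{D/M}\le\eta$. Thus, for some choice of the permutations, (\ref{perm}) is within $O(\sqrt\eta)$ of a purification of $\sigma$ whose register belongs to the first party. We may therefore analyze an exact purification.

By Schur--Weyl duality, $\sigma$ is a mixture of states of the following form: after a permutation $\pi$, there are $j$ singlets, and the remaining $2(l-j)$ spins are in a symmetric state. Here $J=l-j$ has the distribution of the total spin of $X$. The first party measures its register so as to produce this mixture, and announces $(j,\pi)$. The parties undo $\pi$. If $j\le w$, they replace the singlets by teleported copies of $\phi$, using $O(w)$ GHZ states. Each singlet contains one factor $\chi$, so $j>w$ has probability at most $\eta^2$.

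The number of factors $\chi$ among the remaining spins is $J-J_z$. Hence their average infidelity with a power of $\phi$ is at most $\alpha-\beta$, where $\alpha=\langle J\rangle$ and $\beta=\langle J_z\rangle$. In the state $X$,
\[
\beta=l\cos2t,\qquad\langle J(J+1)\rangle=l\Big(\frac l2+1\Big)+\frac{l^2}2\cos4t=\beta^2+l.
\]
By convexity, $\alpha^2+\alpha\le\beta^2+l$. Since $\alpha\ge\beta$, we get $\alpha-\beta\le(l-\beta)/(2\beta)=O(t^2)$. This contributes $O(t)$ to the trace distance.\fin

\subsection{Proof of Lemmas: Converse Inequalities}\label{app.conv}

\noindent{\bf Proof of Lemma \ref{lem.back}:}
Let $x_v$ be the unnormalized state at the node $v$. Consider an internal node $v$ with children $va$, Kraus operators $A_a$ and local isometry $U=\sum_a|a\rangle\ot A_a$. Starting from the leaves, define
\[
e_v=\sum_aA_a^\dagger e_{va},\qquad\delta_v=\sum_a|a\rangle\ot e_{va}-Ue_v,\qquad u_v=2x_v-e_v.
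\]
At the root, $e_v$ is $e_0$. Since $U^\dagger\delta_v=0$, the local projection $UU^\dagger$ separates $\delta_v$ from $Ue_v$ and $Uu_v$. In particular,
\begin{equation}
\|e_0\|^2+\sum_v\|\delta_v\|^2=\epsilon. \label{mass}
\end{equation}

Put $S=\sum_iS_i$ and $E'=S-E$. By Lemma \ref{lem.loss}, $E'$ does not increase on average under local instruments, and its loss is at most $m\sH$. We apply that lemma to $Uu_v-\delta_v=\sum_a|a\rangle\ot u_{va}$ and to $Ue_v+\delta_v$, once with the measurement of $a$ and once with the measurement of $UU^\dagger$. This gives
\begin{align*}
\sum_aE(u_{va})&\le E(u_v)+E(\delta_v)+\sH(\|u_v\|^2,\|\delta_v\|^2),\\
\sum_aE'(e_{va})&\le E'(e_v)+E'(\delta_v)+m\sH(\|e_v\|^2,\|\delta_v\|^2).
\end{align*}
In each layer of the tree, the squared norms of the vectors $u_v$, $e_v$ and $\delta_v$ add up to $O(1)$. By (\ref{Hbound}), (\ref{mass}) and the log-sum inequality, all $\sH$-terms together are $O(1+\epsilon\ln T)$. Adding both inequalities over all internal nodes, we obtain
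\[
\sum_\lambda\big(E(u_\lambda)-E(e_\lambda)\big)\le E(2x-e_0)-E(e_0)+G+O(1+\epsilon\ln T),
\]
where $G=S(e_0)+\sum_vS(\delta_v)-\sum_\lambda S(e_\lambda)$.

The vectors $e_0$ and $\delta_v$ have $i$-th local rank at most $2D_i$. So $S_i(e_0)+\sum_vS_i(\delta_v)\le\epsilon\ln(2D_i)$. The entropy is at least the min-entropy, so the log-sum inequality gives
\[
\sum_\lambda S_i(e_\lambda)\ge\sum_\lambda\|e_\lambda\|^2\ln\frac{\|e_\lambda\|^2}{\|e_\lambda\|_{(i)}^2}\ge\epsilon\ln\frac\epsilon{B_i}.
\]
Hence $G\le\epsilon\sum_i\ln(D_iB_i)+O(1)$. Finally, we apply Proposition \ref{prp.prop}(a) to the pairs $(x_\lambda-e_\lambda,x_\lambda)$ and $(x,x-e_0)$, and divide by $4$.\fin

\noindent{\bf Proof of Lemma \ref{lem.int}:}
The vector-valued function $f(z)=(\langle y(-\bar z),A_\lambda x(z)\rangle)_\lambda$ is entire, and it is bounded when $\re z$ is bounded. The imaginary parts of $z$ act by local unitaries. So $\|f(z)\|\le1$ when $\re z=0$.

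Let $\re z$ be the $i$-th unit vector. Across the $i$-th cut, $x(z)$ is a convex combination of unit product vectors $w$, and all nonzero Schmidt coefficients of $y(-\bar z)$ equal $1$. Since $A_\lambda w$ is a product vector, $|\langle y(-\bar z),A_\lambda w\rangle|\le\|A_\lambda w\|$. So $\|f(z)\|\le1$ again. By the three-lines theorem, $\sup_{\mathrm{Im}\,z}\ln\|f(z)\|$ is convex in $\re z$. Hence $\|f(s\theta)\|\le1$.\fin

\subsection{Proof of Lemma: First-Order Conversion in Boundedly Many Rounds}\label{app.round}

\noindent{\bf Proof of Lemma \ref{lem.round}:}
Fix a small $\zeta>0$. By (\ref{vrana}), $R(x\to y)\ge1$, and a small missing fraction of copies can be teleported. So, for some $N_0$, a protocol with at most $\zeta N_0$ GHZ states converts $x^{\ot N_0}$ to $Y=y^{\ot N_0}$ with fidelity at least $1-\zeta^4$. Refine it so that its outputs are pure, and run it on $M$ blocks in parallel. The number of rounds does not depend on $M$.

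The outputs $X_j$ are known from the transcript. Choose their phases suitably and put $d_j=Y-X_j$. By Markov's inequality, $\|d_j\|>\zeta$ has probability at most $4\zeta^2$. Such blocks are replaced by teleported copies of $Y$. On the other blocks, the parties prepare the normalization of
\[
\bigotimes_j\big(|0\rangle_1\ot X_j+\zeta^{-1/2}|1\rangle_1\ot d_j\big)
\]
as follows. Up to an error $o(1)$, the set $Z$ of flags equal to $1$ has at most $2\zeta M$ elements. The first party prepares the superposition of these sets and teleports a coherent copy of $Z$, of size at most $Mh(2\zeta)$ nats, to every party. Controlled on $Z$, each party swaps its shares of the blocks in $Z$ into a buffer of $\lceil2\zeta M\rceil$ blocks. The buffers are teleported to the first party, which rotates $X_j$ to $d_j/\|d_j\|$ for $j\in Z$. The transfers, swaps and copies are then undone.

Finally, the first party tests each flag for the vector $|0\rangle+\zeta^{1/2}|1\rangle$. Each test succeeds with probability at least $(1+\zeta)^{-2}$ and then leaves the block in the state $Y$. Failed blocks, and the fewer than $N_0$ copies outside all blocks, are supplied by teleportation. These corrections take $O(1)$ rounds and, with probability tending to $1$, use $O(M\zeta(N_0+\ln\zeta^{-1}))$ GHZ states. For small $\zeta$, the total cost is below $\eta N$.\fin

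\begin{thebibliography}{99}

\bibitem{AW02} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' {\it IEEE Trans. Inform. Theory}, {\bf 48}, 569 (2002).

\bibitem{BBPS96} C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, ``Concentrating partial entanglement by local operations,'' {\it Phys. Rev. A}, {\bf 53}, 2046 (1996).

\bibitem{BPRST00} C. H. Bennett, S. Popescu, D. Rohrlich, J. A. Smolin and A. V. Thapliyal, ``Exact and asymptotic measures of multipartite pure-state entanglement,'' {\it Phys. Rev. A}, {\bf 63}, 012307 (2000).

\bibitem{CVZ23} M. Christandl, P. Vrana and J. Zuiddam, ``Universal points in the asymptotic spectrum of tensors,'' {\it J. Amer. Math. Soc.}, {\bf 36}, 31 (2023).

\bibitem{CTK18} C. T. Chubb, M. Tomamichel and K. Korzekwa, ``Beyond the thermodynamic limit: finite-size corrections to state interconversion rates,'' {\it Quantum}, {\bf 2}, 108 (2018).

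\bibitem{CEM99} J. I. Cirac, A. K. Ekert and C. Macchiavello, ``Optimal purification of single qubits,'' {\it Phys. Rev. Lett.}, {\bf 82}, 4344 (1999).

\bibitem{vDH03} W. van Dam and P. Hayden, ``Universal entanglement transformations without communication,'' {\it Phys. Rev. A}, {\bf 67}, 060302 (2003).

\bibitem{GG17} M. Gachechiladze and O. G\"uhne, ``Completing the proof of `Generic quantum nonlocality','' {\it Phys. Lett. A}, {\bf 381}, 1281 (2017).

\bibitem{HL11} A. W. Harrow and D. W. Leung, ``A communication-efficient nonlocal measurement with application to communication complexity and bipartite gate capacities,'' {\it IEEE Trans. Inform. Theory}, {\bf 57}, 5504 (2011).

\bibitem{HOW07} M. Horodecki, J. Oppenheim and A. Winter, ``Quantum state merging and negative information,'' {\it Comm. Math. Phys.}, {\bf 269}, 107 (2007).

\bibitem{HSS04} M. Horodecki, A. Sen(De) and U. Sen, ``Dual entanglement measures based on no local cloning and no local deleting,'' arXiv:quant-ph/0403169 (2004).

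\bibitem{IKH15} K. Ito, W. Kumagai and M. Hayashi, ``Asymptotic compatibility between LOCC conversion and recovery,'' arXiv:1504.02967 (2015).

\bibitem{KP79} N. J. Kalton and N. T. Peck, ``Twisted sums of sequence spaces and the three space problem,'' {\it Trans. Amer. Math. Soc.}, {\bf 255}, 1 (1979).

\bibitem{KH17} W. Kumagai and M. Hayashi, ``Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions,'' {\it IEEE Trans. Inform. Theory}, {\bf 63}, 1829 (2017); arXiv:1306.4166.

\bibitem{LPSW05} N. Linden, S. Popescu, B. Schumacher and M. Westmoreland, ``Reversibility of local transformations of multiparticle entanglement,'' {\it Quantum Inf. Process.}, {\bf 4}, 241 (2005).

\bibitem{LPS06} N. Linden, S. Popescu and J. A. Smolin, ``Entanglement of superpositions,'' {\it Phys. Rev. Lett.}, {\bf 97}, 100502 (2006).

\bibitem{LCRTK24} P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel and K. Korzekwa, ``Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics,'' {\it PRX Quantum}, {\bf 5}, 020335 (2024).

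\bibitem{PR92} S. Popescu and D. Rohrlich, ``Generic quantum nonlocality,'' {\it Phys. Lett. A}, {\bf 166}, 293 (1992).

\bibitem{Vra22} P. Vrana, ``Asymptotic continuity of additive entanglement measures,'' {\it IEEE Trans. Inform. Theory}, {\bf 68}, 3208 (2022).

\bibitem{Vra23} P. Vrana, ``A family of multipartite entanglement measures,'' {\it Comm. Math. Phys.}, {\bf 402}, 637 (2023).

\bibitem{Wil17} M. M. Wilde, {\it Quantum Information Theory}, 2nd ed., Cambridge University Press (2017).

\bibitem{Zyg45} A. Zygmund, ``Smooth functions,'' {\it Duke Math. J.}, {\bf 12}, 47 (1945).

\end{thebibliography}
\end{document}
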